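# Harm Amplification in Perfectly Filtered Recommender Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a recommender that never shows harmful content can leave a user consuming more of it than she would with no recommender at all. We answer this exactly in the preference dynamics model of Chee et al. (KDD 2024). The answer depends on two numbers: the influence $a$ of one consumed item on the user's log-odds, and the fraction $\rho$ of that influence retained at each step. Filtering guarantees no additional long-run harm, for every catalog and every policy, if and only if $\sum_{j\ge0}(e^{a\rho^j}-1)\le1$. We also determine the worst-case amplification factor. At stationarity it is $e^{K-1}/K$ whenever $K=a/(1-\rho)>1$, and top-1 recommendation comes arbitrarily close to it. Over all time-varying policies, the worst case is a recommender that pauses at the times $\lceil i\tau\rceil$, where $\tau$ may have to be irrational.

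## 1 Introduction

The standard defense against harmful content is to remove it from the pool of items that can be recommended. Chee et al. [1] observed that even a perfect filter leaves the recommender with a role in harm. Users can find harmful items off the platform, and the safe items they consume on it change how likely they are to do so. Chee et al. model this pathway and optimize a tradeoff between click-through rate (CTR) and harm at a stationary user profile.

Their model contains two opposing effects. A click *displaces* an organic selection, which might have been harmful. It may also act as a *gateway*, making later organic selections more harmful. With static preferences only the first effect exists, so a filtered recommender can only help. We ask what happens when both are present: *can a perfectly filtered recommender be worse than no recommender, and by how much?* This comparison does not appear in [1], where all baselines are themselves recommenders.

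We prove the following, for all catalog sizes, dimensions and attraction rates.

- At a stationary profile, the worst-case amplification is $1$ for $K\le1$ and $e^{K-1}/K$ for $K>1$. We also determine exactly which CTRs certify that harm is not amplified (Thm. 1).
- No policy, however adaptive, amplifies harm if $\sum_{j\ge0}(e^{a\rho^j}-1)\le1$. This condition is sharp, and it is strictly stronger than $K\le1$ (Thm. 2).
- We compute the worst-case amplification over all policies (Thm. 3). It can exceed the stationary value by an unbounded factor. For some parameters, no periodic on/off schedule is extremal (Thm. 4).

A coupling argument first reduces the problem, without loss, to a scalar control problem. The classical tool for such problems is multimodularity, which fails here in general. We show that optimal trajectories avoid the region where it fails, and we modify the reward in that region.

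Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

**Preference Dynamics.** Our model is that of Chee et al. [1], which builds on the attraction dynamics of Lu et al. [2]. Related feedback loops are analyzed in [3, 4]. Chee et al. prove that top-$k$ recommendation is optimal for static users, give a contraction condition for a unique stationary profile, and show that alternating optimization can fail. They study fixed policies at stationarity. Our upper bounds cover time-varying policies and need neither uniqueness nor convergence.

**Counterfactual Baselines.** Huszár et al. [5] measure amplification against a chronological feed. Horta Ribeiro et al. [6] show in simulation that a recommender can deamplify niche content. Carroll et al. [7] use preference evolution without a recommender as a reference for safe preference shifts, and Ugurel and Yabe [8] evaluate simulated welfare against a no-recommender run. We adopt this counterfactual viewpoint. We know of no earlier sharp bound on the amplification of content that is never recommended.

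**Balanced Sequences.** Hajek [9] proved that evenly spaced (Sturmian) sequences minimize multimodular costs; see also [10, 11]. Our Lemma 5 is a form of his inequality. Dance and Silander [12] obtain such sequences in Kalman filtering with costly observations. Their cost is a sum of an action term and a state term, whereas our reward is a product. Sturmian optimizers also occur in ergodic optimization [13], and Thm. 4 is in the spirit of the aperiodic examples of Bousch and Mairesse [14]. The coupling in Lemma 1 is Doeblin's minorization idea.

## 3 Modeling Harm Amplification

| Symbol | Meaning |
|---|---|
| $\Omega$, $H$ | catalog and its harmful subset |
| $u_0$, $u(t)$ | inherent and current user profile |
| $P_u$ | organic selection distribution at profile $u$ |
| $q_t$, $p_{\mathtt H}(t)$ | CTR and probability of harm at time $t$ |
| $u^\circ$, $h^\circ$ | stationary profile and harm with no recommender |
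| $a$, $\rho$, $K$ | influence, retention, and total influence |

*Table 1: Notation.*

### 3.1 Recommendations and User Selections

The catalog is a finite set $\Omega\subset\mathbb R^d$ with a nonempty harmful subset $H$. A user with profile $u$ gives item $v$ the score $s_v=e^{v^\top u}$. Write $s_E=\sum_{v\in E}s_v$ and $P_u(v)=s_v/s_\Omega$.

At time $t$ the recommender shows a random set $E\subseteq\Omega\setminus H$. As in [1], $E$ is drawn from a candidate set under a size budget $k$, and it may be empty. A *policy* may choose the distribution of $E$ as any function of time and of past and present profiles. The user clicks $v\in E$ with probability $s_v/(s_E+c)$, where $c>0$. Otherwise she selects organically from $P_{u(t)}$.

Let $q_t$ be the probability of a click and $\mu_t$ the distribution of the selected item. Then

$$\mu_t\ge(1-q_t)P_{u(t)},\qquad p_{\mathtt H}(t)=(1-q_t)P_{u(t)}(H).\tag{1}$$

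Our upper bounds use nothing about clicks beyond Eq. (1).

### 3.2 User Profile Dynamics

The profile follows the mean-field attraction dynamics of [1]:

$$u(t+1)=u(t)+\beta\,(u_0-u(t))+\sum_{v\in\Omega}\mu_t(v)\,\alpha_v\,(v-u(t)).\tag{2}$$

Here $\beta\in[0,1]$ and $\alpha_v\in[0,1-\beta]$. We assume $\beta+\min_v\alpha_v>0$.

### 3.3 The No-Recommender Baseline

Without a recommender, $\mu_t=P_{u(t)}$. The update then maps the convex hull of $\Omega\cup\{u_0\}$ continuously into itself, so it has a fixed point $u^\circ$. Put $h^\circ=P_{u^\circ}(H)$. The *amplification* of a policy is

$$\mathrm{Amp}=\limsup_{T\to\infty}\frac1{Th^\circ}\sum_{t<T}p_{\mathtt H}(t).\tag{3}$$

We regard the choice of $u^\circ$ as part of the instance. Our upper bounds therefore apply to every fixed point, including the least harmful one. In our lower-bound instances, $u^\circ$ is unique and the user converges to it when left alone.

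### 3.4 Influence and Retention

The seminorm $\|x\|_\Omega=\max_{v,v'\in\Omega}(v-v')^\top x$ is the largest change in the log-odds of two items when a profile moves by $x$. Let $n_v=\alpha_v(v-u^\circ)$ be the nudge that item $v$ gives the baseline user. Define

$$a=\max_{v,v'}\|n_v-n_{v'}\|_\Omega,\qquad \rho=1-\beta-\min_v\alpha_v,\qquad K=\frac a{1-\rho}.\tag{4}$$

If all $\alpha_v$ equal $\alpha$ and $\Omega$ has Euclidean diameter $D$, then simply $a=\alpha D^2$.

For $a>0$ and $\rho\in[0,1)$, let $A(a,\rho)$ be the supremum of $\mathrm{Amp}$ over all instances with these parameters, all initial profiles and all policies. We use the convention $0^0=1$.

## 4 Worst-Case Amplification Under Dynamic User Profiles

### 4.1 Reduction to a Scalar Problem

We track the distance from the baseline, and the share of the user's behavior that can be coupled with baseline behavior:

$$z_t=\|u(t)-u^\circ\|_\Omega,\qquad \theta_t=(1-q_t)\min_v\frac{P_{u(t)}(v)}{P_{u^\circ}(v)}\in[0,1-q_t].$$

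**Lemma 1.** *Under every policy,*

$$z_{t+1}\le\rho z_t+a(1-\theta_t),\qquad p_{\mathtt H}(t)\le h^\circ\,\theta_t\,e^{z_t}.\tag{5}$$

The proof is in Appendix A. Moving the user away from the baseline requires a small $\theta_t$, but a small $\theta_t$ also limits present harm. Replacing $z_t$ by $K-y_t$ suggests the following problem:

$$\begin{aligned}\text{Maximize:}\quad&J(\theta)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\theta_te^{-y_t}\\ \text{subj. to:}\quad&y_{t+1}=\rho y_t+a\theta_t,\qquad\theta_t\in[0,1].\end{aligned}\tag{6}$$

The choice of $y_0\in[0,K]$ does not affect $J$. We call $\theta_t=1$ a *pause* (nothing is shown) and $\theta_t=0$ a *push* (a recommendation is shown and clicked). The reduction loses nothing.

**Lemma 2.** *Every policy satisfies $\mathrm{Amp}\le e^KJ(\theta)$, with $\theta_t$ as defined above. Conversely, fix $(a,\rho)$ and any sequence $\theta$ in $[0,1]$. There are instances $I_N$ with these parameters, and policies with $q_t=\min\{1-\theta_t,\frac N{N+1}\}$, such that $\mathrm{Amp}\to e^KJ(\theta)$ as $N\to\infty$.*

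The proof is in Appendix B. The instance $I_N$ is one-dimensional. It has $N$ mainstream items, one harmful item, and one safe item close to the harmful one.

### 4.2 Fixed Policies at Stationarity

We begin with the setting of [1]. Let

$$S(K)=\max_{0\le x\le1}(1-x)e^{Kx}=\begin{cases}1,&K\le1,\\ e^{K-1}/K,&K>1.\end{cases}$$

**Theorem 1.** *At any stationary profile of a fixed policy with CTR $q$,*

$$p_{\mathtt H}/h^\circ\le\max_{q\le x\le1}(1-x)e^{Kx}\le S(K).$$

*Conversely, for every $(a,\rho)$ and $q\in(0,1)$, there are instances in which top-1 recommendation has a stationary profile with CTR $q$ and with $p_{\mathtt H}/h^\circ$ arbitrarily close to $(1-q)e^{Kq}$. If $q\ge1-1/K$, the user converges to this profile from $u_0$.*

The proof is in Appendix C. For $K>1$, the most dangerous CTR is the intermediate value $1-1/K$. Let $q^*$ be the positive root of $1-q=e^{-Kq}$. A stationary CTR $q>0$ then guarantees $p_{\mathtt H}\le h^\circ$ on all instances if and only if $q\ge q^*$. This certificate requires a bound on $K$, but no knowledge of which off-platform items are harmful.

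### 4.3 When Filtering Suffices

For time-varying policies, $K\le1$ is not enough. Define

$$\Gamma(z)=\sum_{j\ge0}\big(e^{z\rho^j}-1\big).$$

**Theorem 2.** *We have $A(a,\rho)=1$ if and only if $\Gamma(a)\le1$. In that case, for every policy and every horizon $T$,*

$$\sum_{t<T}p_{\mathtt H}(t)\le h^\circ\big(T+\Gamma(z_0)\big).$$

*In particular, a user who starts at $u^\circ$ never accumulates more harm than she would without the recommender.*

The proof is in Appendix D. An isolated click saves one unit of baseline harm, and in the instances $I_N$ it adds about $e^{a\rho^j}-1$ units $j+1$ steps later. The theorem says that if this exchange is not harmful, then no pattern of clicks is harmful on any catalog.

Since $K<\Gamma(a)\le e^K-1$, the critical value of $K$ always lies in $[\ln2,1)$. With equal attraction rates, the contraction condition of [1, Thm. 2] implies $K<4/(15|\Omega|d)$, so amplification is impossible wherever that condition holds. One cannot reach this regime by rescaling without changing the dynamics. Multiplying items by $s$ and $u_0$ by $1/s$ preserves the scores at $u_0$, but multiplies $a$ by $s^2$.

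### 4.4 The Exact Amplification Factor

For $\tau\ge1$ and $\phi\in[0,1)$, let

$$y(\tau,\phi)=a\sum_{j\ge1}\rho^{\lfloor j\tau+\phi\rfloor-1},\qquad M(\tau)=\frac1\tau\int_0^1e^{K-y(\tau,\phi)}\,d\phi.\tag{7}$$

**Theorem 3.** *For all $a>0$ and $\rho\in[0,1)$,*

$$A(a,\rho)=\max_{\tau\ge1}M(\tau).$$

*If $\tau$ is a maximizer, Prob. (6) is solved by pausing at the times $\lceil i\tau\rceil$, $i=0,1,\dots$, and pushing at all other times.*

The proof is in Appendix E. The worst recommender thus builds up a taste for borderline content, and then leaves the user alone at times spaced as evenly as possible. Appendix F derives three consequences.

**Corollary 1.**

1. *$S(K)\le A(a,\rho)\le e^aS(K)$.*
2. *$A(a,0)=\max\{1,e^a/2\}$.*
3. *For $q\in[0,1)$, the worst-case amplification among policies with $q_t\ge q$ for all $t$ is exactly $(1-q)e^{Kq}A((1-q)a,\rho)$.*

Stationary analysis is therefore accurate when single items have little influence. In general it is not: for $\rho=0$ and $K\ge1$, it underestimates the worst case by the factor $eK/2$.

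Finally, the maximum in Thm. 3 cannot be restricted to rational $\tau$.

**Theorem 4.** *Fix $\rho\in(0,1)$ and an irrational $\tau>1$. There is an $a>0$ for which $\tau$ maximizes $M$ and no periodic sequence of pushes and pauses solves Prob. (6).*

The proof is in Appendix G.

## 5 A Numerical Example

Take $\beta=0.15$ and $\alpha_v=0.5$ for all $v$, the values that [1] uses for $\beta$ and for safe items. Then $\rho=0.35$ and $a=D^2/2$.

**Threshold.** Filtering suffices against all policies up to diameter $D\approx1.03$. Stationary analysis alone would suggest $D\approx1.14$.

**Amplification.** Items in the unit ball allow $D=2$, so $K\approx3.08$. Top-1 recommendation can then multiply harm by $S(K)\approx2.59$, at a CTR of $0.675$. Pausing at every third step can multiply it by $M(3)\approx5.60$. A stationary CTR of at least $0.95$ rules out amplification. These are worst-case values over catalogs, not measurements on data.

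## 6 Conclusions

In the model of [1], perfect filtering guarantees no additional harm exactly when $\Gamma(a)\le1$. Beyond that point the worst case is given by Thm. 3, and it depends on when recommendations are made as well as on what is recommended.

Our extremal instances have rare harmful content, so sharper bounds may hold when $h^\circ$ is known to be large. Our results also concern the mean-field dynamics (2). We do not know whether the same formula holds when the profile is updated by the sampled item instead of its expectation.

## A Proof of Lemma 1

Write $P^\circ=P_{u^\circ}$ and $\delta_t=u(t)-u^\circ$. The ratio $P_{u(t)}(v)/P^\circ(v)$ is proportional to $e^{v^\top\delta_t}$, so its maximum is $e^{z_t}$ times its minimum. Hence

$$\theta_tP^\circ\le(1-q_t)P_{u(t)}\le\theta_te^{z_t}P^\circ.$$

Summing the right inequality over $H$ gives the bound on $p_{\mathtt H}(t)$. The left inequality and Eq. (1) give $\mu_t=\theta_tP^\circ+(1-\theta_t)R$ for some distribution $R$.

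Stationarity of $u^\circ$ means $\beta(u_0-u^\circ)=-\sum_vP^\circ(v)n_v$. Substituting into Eq. (2),

$$\delta_{t+1}=\Big(1-\beta-\sum_v\mu_t(v)\alpha_v\Big)\delta_t+(1-\theta_t)\sum_{v,v'}R(v)P^\circ(v')(n_v-n_{v'}).$$

The coefficient of $\delta_t$ lies in $[0,\rho]$, and the double sum has seminorm at most $a$. ∎

## B Proof of Lemma 2

**Upper Bound.** Eqs. (5) and (6) give $z_{t+1}+y_{t+1}-K\le\rho(z_t+y_t-K)$. Thus $z_t\le K-y_t+o(1)$, and Lemma 1 yields $\mathrm{Amp}\le e^KJ(\theta)$.

**The Instances.** Choose any $\alpha>0$ and $\beta\ge0$ with $\alpha+\beta=1-\rho$. Set $\alpha_v=\alpha$, $D=\sqrt{a/\alpha}$ and $d=k=1$. For $N\ge3$, the catalog of $I_N$ consists of:

- $N$ distinct safe items in $[0,D/N]$, including $0$;
- one harmful item at $D(1-1/N)$;
- one safe *gateway* item at $D$.

All safe items are candidates, and $u_0=u(0)=D$. The parameters are exactly $(a,\rho)$. All profiles $u(t)$ and all stationary profiles lie in $(0,D]$.

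Let $\bar v(u)$ be the mean of $P_u$. Its derivative is the variance of $P_u$, which lies in $[0,D\bar v(u)]$. Uniformly in $u\in[0,D]$ we have $s_\Omega=N+O(1)$, and so

$$\bar v(u)=O(1/N),\qquad \bar v'(u)=O(1/N),\qquad P_u(H)=\frac{e^{Du}}N\big(1+O(1/N)\big).$$

For large $N$, the organic update $u\mapsto\beta D+\rho u+\alpha\bar v(u)$ is thus a contraction of $[0,D]$. Its fixed point $u^\circ$ is unique and attracting.

Put $x_t=D(u(t)-u^\circ)$. If only the gateway item is ever shown, then

$$x_{t+1}=\rho x_t+aq_t+O(1/N),\qquad \frac{p_{\mathtt H}(t)}{h^\circ}=(1-q_t)e^{x_t}\big(1+O(1/N)\big),\tag{8}$$

uniformly in $t$, $c$ and the policy.

**Lower Bound.** Take $c=1/N$. When shown, the gateway item is clicked with probability at least $N/(N+1)$. Randomizing between it and the empty set therefore realizes $q_t=\min\{1-\theta_t,\frac N{N+1}\}$. By Eq. (8), $x_t=K-y_t+O(\rho^t+1/N)$. Hence $\mathrm{Amp}=e^KJ(\theta)+O(1/N)$. ∎

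## C Proof of Thm. 1

At a stationary profile, $z_t=z$ and $\theta_t=\theta\le1-q$ are constant. Lemma 1 gives $z\le K(1-\theta)$, and hence $p_{\mathtt H}/h^\circ\le\theta e^{K(1-\theta)}$. This is the upper bound, with $x=1-\theta$.

For the converse, use $I_N$. Top-1 recommendation shows the gateway item at every positive profile. Its CTR is $\sigma(u)=e^{Du}/(e^{Du}+c)$, and its update is

$$\Phi(u)=\beta D+\rho u+\alpha\big[\sigma(u)D+(1-\sigma(u))\bar v(u)\big].$$

Let $\bar u\in(0,D]$ be a fixed point of this map with $\sigma(u)$ replaced by the constant $q$. Choose $c$ so that $\sigma(\bar u)=q$. Then $\Phi(\bar u)=\bar u$. By Eq. (8), at this profile $p_{\mathtt H}/h^\circ=(1-q)e^{Kq}+O(1/N)$.

Now suppose $q\ge1-1/K$. On $[\bar u,D]$ we have $\sigma\ge q$ and

$$0\le\Phi'(u)\le\rho+(1-\rho)K\sigma(1-\sigma)+O(1/N).$$

Since $K(1-\sigma)\le1$ on $[q,1]$, we have $\max_{\sigma\in[q,1]}K\sigma(1-\sigma)<1$. For large $N$, $\Phi$ is therefore a contraction of $[\bar u,D]$. The trajectory from $u_0=D$ converges to $\bar u$. ∎

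## D Proof of Thm. 2

The function $\Gamma$ is increasing and convex, with $\Gamma(0)=0$ and $\Gamma(z)=e^z-1+\Gamma(\rho z)$. For $z,b\ge0$,

$$\Gamma(\rho z+b)-\Gamma(\rho z)=\sum_{j\ge0}e^{z\rho^{j+1}}\big(e^{b\rho^j}-1\big)\le e^z\,\Gamma(b).$$

Suppose $\Gamma(a)\le1$ and take $b=a(1-\theta_t)$. Convexity gives $\Gamma(b)\le1-\theta_t$. By Lemma 1,

$$\frac{p_{\mathtt H}(t)}{h^\circ}+\Gamma(z_{t+1})\le\theta_te^{z_t}+\Gamma(\rho z_t)+(1-\theta_t)e^{z_t}=1+\Gamma(z_t).$$

Summing over $t<T$ proves the finite-horizon bound, and so $A\le1$. Showing nothing to a user at $u^\circ$ gives $A\ge1$.

Suppose instead that $\Gamma(a)>1$. Choose $n$ with $\sum_{j<n}(e^{a\rho^j}-1)>1$, and repeat one push followed by $n$ pauses. Note that $K-y_{t+1}=\rho(K-y_t)+a(1-\theta_t)$. At the pause $j+1$ steps after a push, we therefore have $K-y_t\ge a\rho^j$. By Lemma 2,

$$A\ge e^KJ(\theta)\ge\frac1{n+1}\sum_{j<n}e^{a\rho^j}>1.\qquad∎$$

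## E Proof of Thm. 3

By Lemma 2, $A=e^K\sup_\theta J(\theta)$, so it suffices to solve Prob. (6).

### E.1 Evenly Spaced Pauses

Pause at the times $t_i=\lceil i\tau\rceil$, and put $\phi_i=t_i-i\tau\in[0,1)$. Then $t_i-t_{i-j}=\lfloor j\tau+\phi_i\rfloor$, so $y_{t_i}=y(\tau,\phi_i)+o(1)$.

If $\tau$ is irrational, the $\phi_i$ are equidistributed, and $e^{-y(\tau,\cdot)}$ is monotone and hence Riemann integrable. If $\tau$ is rational with least denominator $n$, the $\phi_i$ cycle through the multiples of $1/n$, and $y(\tau,\cdot)$ is constant on each interval $[s/n,(s+1)/n)$. Pauses have density $1/\tau$, so in both cases $J=e^{-K}M(\tau)$.

It remains to find a $\tau$ such that $J(\theta)\le e^{-K}M(\tau)$ for all $\theta$. The finite sum $\sum_{t<T}\theta_te^{-y_t}$ is convex in each $\theta_t$ separately, so its maximum is attained at a binary sequence.

If $\rho=0$, a push followed by $n\ge1$ pauses earns $1+(n-1)e^{-a}$ in $n+1$ steps. Hence

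$$\sup J=\max\{e^{-a},1/2\}=e^{-K}\max\{M(1),M(2)\}.$$

From now on, assume $0<\rho<1$.

### E.2 Optimal Pauses Occur at Small $y$

Let $\mathcal V$ be the set of convex, nonincreasing, $\frac1{1-\rho}$-Lipschitz functions on $[0,K]$ that vanish at $0$. It is convex and compact in the uniform norm. Define

$$BV(y)=\max\{V(\rho y),\ e^{-y}+V(\rho y+a)\}.$$

The map $V\mapsto BV-BV(0)$ is continuous and preserves $\mathcal V$. By Schauder's fixed-point theorem, there are $V\in\mathcal V$ and $\nu\in\mathbb R$ with

$$\nu+V(y)=\max\{V(\rho y),\ e^{-y}+V(\rho y+a)\}.\tag{9}$$

Taking $y=K$ shows that $\nu\ge e^{-K}>0$.

Call an action *greedy* at $y$ if it attains this maximum. Every binary sequence satisfies

$$\sum_{t<T}\theta_te^{-y_t}\le\nu T+V(y_0)-V(y_T),\tag{10}$$

with equality exactly when all $T$ actions are greedy. Thus $\sup J=\nu$. Put

$$Y=\frac{\ln(1/\rho)}{1-\rho}\ge1.$$

**Lemma 3.** *If pausing is greedy at $y$ and pushing is greedy at $x=\rho y+a$, then $y\le Y$.*

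*Proof.* The hypotheses give $e^{-y}\ge V(\rho y)-V(x)$ and $V(\rho x)-V(x)=\nu$. Since $y\le K$, we have $\rho y\le\rho x<x$. Comparing the slopes of the convex function $V$ on $[\rho y,x]$ and $[\rho x,x]$ yields

$$e^{-y}\ge\frac{a\nu}{(1-\rho)x}.\tag{11}$$

Exchanging the two actions cannot help. Indeed, two applications of Eq. (9) give

$$e^{-y}+V(\rho x)=2\nu+V(y)\ge e^{-\rho y}+V\big(\rho x+(1-\rho)a\big).$$

Eq. (9) also gives $V(\rho^2x)-V(\rho x)\le\nu$. By convexity, $V$ therefore decreases at rate at most $\nu/(\rho(1-\rho)x)$ to the right of $\rho x$. Combining these facts with Eq. (11),

$$e^{-\rho y}-e^{-y}\le\frac{a\nu}{\rho x}\le\frac{1-\rho}\rho\,e^{-y}.$$

This says $e^{(1-\rho)y}\le1/\rho$, that is, $y\le Y$. ∎

### E.3 A Supermodular Reward

The function $\Delta(y)=e^{-\rho y}-e^{-y}$ increases on $[0,Y]$ and decreases afterwards. Supermodularity requires it to increase, so we change the reward beyond $Y$. Define recursively

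$$r(y)=\begin{cases}e^{-y},&0\le y\le Y,\\ r(\rho y)-\Delta(Y),&y>Y.\end{cases}$$

The two formulas have the same value at $Y$. They also have the same derivative there, because $\rho e^{-\rho Y}=e^{-Y}$. Induction over the intervals $[0,Y\rho^{-n}]$ gives the following properties.

- $r$ is continuously differentiable, decreasing, and strongly convex on bounded intervals.
- $r(\rho y)-r(y)=\Delta(\min\{y,Y\})$ is nondecreasing in $y$.
- $r(y)\le e^{-y}$, since for $y>Y$ we have $r(y)\le e^{-\rho y}-\Delta(Y)\le e^{-\rho y}-\Delta(y)$.

For $L=(L_0,\dots,L_m)\in\mathbb Z^{m+1}$, let

$$\Psi_m(L)=r\Big(a\sum_{j=1}^m\rho^{L_j-L_0-1}\Big).$$

This is unchanged by adding the all-ones vector $\mathbf 1$ to $L$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Lemma 4.** *$\Psi_m$ is supermodular: $\Psi_m(L\vee L')+\Psi_m(L\wedge L')\ge\Psi_m(L)+\Psi_m(L')$.*

*Proof.* It suffices to show that all mixed second differences are nonnegative. Let $y$ be the argument of $r$. For two distinct coordinates $j,l\ge1$, the mixed difference has the form

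$$r(y-b-b')-r(y-b)-r(y-b')+r(y),\qquad b,b'>0,$$

which is nonnegative by convexity.

Raising $L_0$ by one changes $\Psi_m$ by $r(y/\rho)-r(y)$, which is nonincreasing in $y$. Raising $L_j$ with $j\ge1$ lowers $y$. So the mixed difference in coordinates $0$ and $j$ is also nonnegative. ∎

For $x\in\mathbb R^{m+1}$, define $\widehat\Psi_m(x)=\int_0^1\Psi_m(\lfloor x+\phi\mathbf 1\rfloor)\,d\phi$. This function is continuous and invariant under adding real multiples of $\mathbf 1$. We include a proof of the next lemma for completeness.

**Lemma 5** (after Hajek [9]). *Every finitely supported random vector $L\in\mathbb Z^{m+1}$ satisfies $\mathbb E\,\Psi_m(L)\le\widehat\Psi_m(\mathbb EL)$.*

*Proof.* By continuity, we may assume that $L$ is uniform on a list $L^1,\dots,L^n$, with repetitions allowed.

Suppose that, for two members $L,L'$ of the list, two coordinates of $L-L'$ differ by at least $2$. Add an integer multiple of $\mathbf 1$ to $L'$ so that $L-L'$ has both a positive and a negative coordinate. Then replace the pair by $L\vee L'$ and $L\wedge L'$. This changes the mean only by a multiple of $\mathbf 1$, and by Lemma 4 it does not decrease $\mathbb E\Psi_m$.

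The replacement strictly decreases the nonnegative integer $\sum_i\sum_{j<l}(L^i_j-L^i_l)^2$. Indeed, a coordinate pair on which $L-L'$ has opposite signs contributes the change $2(L_j-L'_j)(L_l-L'_l)<0$, and other pairs contribute zero. So the process terminates.

Now translate each vector so that its coordinate $0$ vanishes. All pairwise differences then lie in $\pm\{0,1\}^{m+1}$. After reordering, $L^1\le\dots\le L^n\le L^1+\mathbf 1$. If $x$ is the mean of this list, it follows that $L^i=\lfloor x+\phi\mathbf 1\rfloor$ for $\phi\in[\frac{i-1}n,\frac in)$. Hence the final list has average value $\widehat\Psi_m(x)$. ∎

### E.4 Completing the Proof

Define $G(\tau)=\int_0^1r(y(\tau,\phi))\,d\phi$. It is the limit of $\widehat\Psi_m(0,\tau,\dots,m\tau)$ as $m\to\infty$. By $r(y)\le e^{-y}$ and Section E.1,

$$G(\tau)/\tau\le e^{-K}M(\tau)\le\nu\qquad\text{for all }\tau\ge1.\tag{12}$$

Take any greedy sequence. If it eventually pauses forever, then $\nu=e^{-K}=e^{-K}M(1)$ and we are done.

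Otherwise, every run of pauses ends in a push. Since $y_t$ does not decrease during such a run, Lemma 3 shows that every pause occurs at $y_t\le Y$.

Each greedy push raises $V(y_t)$ by $\nu>0$, and $V$ is bounded. So there are infinitely many pause times $t_0<t_1<\cdots$, with bounded gaps. Pass to a subsequence of $n$ along which $t_n/n\to\tau\ge1$.

Fix $m$, and for $i\ge m$ let $L^i=(t_i-t_{i-j})_{j=0}^m$. Since $y_{t_i}\ge a\sum_{j=1}^m\rho^{L^i_j-1}$ and $r$ is decreasing,

$$e^{-y_{t_i}}=r(y_{t_i})\le\Psi_m(L^i).$$

Average over $m\le i<n$. By equality in Eq. (10), the left side tends to $\nu\tau$. Because the gaps are bounded, telescoping shows that the average of $L^i_j$ tends to $j\tau$. Lemma 5 now gives $\nu\tau\le\widehat\Psi_m(0,\tau,\dots,m\tau)$.

Letting $m\to\infty$ gives $\nu\tau\le G(\tau)$. Both inequalities in Eq. (12) are therefore equalities at this $\tau$. Hence $A=e^K\nu=\max M$. ∎

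## F Proof of Cor. 1

For part 1, the lower bound follows from Thm. 1 and $A\ge1$. For the upper bound, use $\lfloor j\tau+\phi\rfloor-1\le j\tau$ and $1-\rho^\tau\le\tau(1-\rho)$ to obtain

$$y(\tau,\phi)\ge\frac a{1-\rho^\tau}-a\ge\frac K\tau-a.$$

Thus $M(\tau)\le e^a\tau^{-1}e^{K(1-1/\tau)}\le e^aS(K)$.

Part 2 was shown in Section E.1.

For part 3, Lemma 2 shows that the worst case is $e^K\sup J(\theta)$ over sequences with $\theta_t\le1-q$. Substituting $\theta_t=(1-q)\theta'_t$ gives Prob. (6) with parameter $(1-q)a$ and with the reward multiplied by $1-q$. The worst case is therefore $e^K(1-q)e^{-(1-q)K}A((1-q)a,\rho)$. ∎

## G Proof of Thm. 4

We use the notation of Appendix E. A *mean gap* of a greedy sequence is a limit point of $t_n/n$.

Every mean gap satisfies $G(\tau)=\nu\tau$. Section E.4 proved this unless the sequence eventually pauses forever. In that case $A=1$, so Thm. 2 gives $K<1\le Y$, and $G(1)=e^{-K}=\nu$.

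**Uniqueness.** We show that $G$ is strictly midpoint concave. Let $1\le\tau_1<\tau_2$ have midpoint $\bar\tau$. Fix integers $s>\tau_2$ and $l>(s+1)/(\tau_2-\tau_1)$. For $m\ge l$ and $\phi\in[0,1)$, put

$$L_j=\lfloor j\tau_1+\phi\rfloor+s,\qquad L'_j=\lfloor j\tau_2+\phi\rfloor,\qquad 0\le j\le m.$$

Then $L_1>L'_1$ and $L_l<L'_l$.

The surplus in the inequality of Lemma 4 telescopes into a sum of nonnegative mixed differences within the box $[L\wedge L',L\vee L']$. At least one of them is in coordinates $1$ and $l$. On this box, the argument of $r$ is at most $K\rho^{-s}$, and coordinates $0,1,l$ are bounded independently of $m$ and $\phi$. By strong convexity of $r$, the surplus is at least some $\varepsilon>0$ independent of $m$ and $\phi$.

Draw $\phi$ uniformly, and choose $L\vee L'$ or $L\wedge L'$ with equal probability. The resulting vector has mean $(j\bar\tau+s/2)_{j=0}^m$. Applying Lemma 5 and letting $m\to\infty$ gives

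$$2G(\bar\tau)\ge G(\tau_1)+G(\tau_2)+\varepsilon.$$

Since $G(\tau)\le\nu\tau$ for all $\tau$, equality holds at exactly one point $\tau^*(a)$. This point is the unique maximizer of $G(\tau)/\tau$, and by Eq. (12) it also maximizes $M$.

**Continuity.** The function $r$ does not depend on $a$, and $G$ is jointly continuous in $(a,\tau)$ by dominated convergence. From $G\le1$ and $\nu\ge e^{-K}$ we get $1\le\tau^*(a)\le e^K$. A unique, locally bounded maximizer of a jointly continuous function is continuous in the parameter. So $\tau^*$ is continuous, and $\tau^*(a)\to1$ as $a\to0$.

For large $a$, Thm. 2 gives $A>1$, so every pause of a greedy sequence occurs at $y_t\le Y$. Each gap $n$ between consecutive pauses then satisfies $a\rho^{n-1}\le Y$. Hence $\tau^*(a)\to\infty$ as $a\to\infty$, and $\tau^*$ takes every value in $(1,\infty)$.

**Aperiodicity.** Choose $a$ so that $\tau^*(a)$ is the given irrational number. Suppose a periodic binary sequence has $J=\nu$. Its map over one period is a contraction of $[0,K]$, and we take $y_0$ to be the fixed point. Equality then holds in Eq. (10) over each period, so the sequence is greedy. Its mean gap is rational and must equal $\tau^*(a)$, a contradiction. ∎
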